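# Finding Overlapping Planted Cliques with Missing Vertices in Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that leaving a few random vertices out of a planted clique makes it possible to find the clique, even if an adversary chose its location and the surrounding graph. Fix $\delta,\varepsilon>0$. The adversary chooses a graph on $n$ vertices and, for each vertex, an unknown probability of at most $1-\delta$. Each vertex then joins the clique independently with its probability. We assume that the expected size of the clique is at least $n^{1/2+\varepsilon}$, and that every vertex is originally nonadjacent, in expectation, to a $\delta$ fraction of it. We give a randomized polynomial-time algorithm that outputs a list containing the clique with high probability.

When polynomially many cliques are planted in this way, with any sizes and overlaps, the list contains every one that meets corresponding size and nonadjacency conditions. In an Erdős–Rényi graph, under an additional bound on overlaps, we recover exactly the planted cliques of size at least $n^{1/2+\varepsilon}$. Without missing vertices, listing is as hard as the planted clique problem, even at size $n^{1-\varepsilon}$.

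## Contents

1. Main Results and Algorithms
2. Proof of Theorem 1.1
3. Case with many overlapping cliques
4. Case with no missing vertices
5. Conclusion

## 1 Main Results and Algorithms

To plant a clique on a set $S$ in a graph $H$ is to add all missing edges between vertices of $S$. We call $H$ the *host*. Alon, Krivelevich and Sudakov [3] found planted cliques of size $\Omega(\sqrt n)$ when the host is the Erdős–Rényi graph $G(n,1/2)$. Sochinski [13] extended their spectral method to $G(n,p)$ and to several disjoint cliques of unknown, well-separated sizes. That thesis closes by asking about cliques that overlap and about cliques with missing vertices. Here we take "missing" to mean that each intended member is left out at random, and we show that this randomness is enough to handle overlaps.

Earlier guarantees restrict either the surroundings of a clique or its location.

- Göbel, Ruff and Schiller [10] recover overlapping cliques of a common expected size $k\gg\sqrt{n\ln n}$, all placed uniformly at random.
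- Arora, Ge, Sachdeva and Schoenebeck [4] and Basu and Seshadhri [6] allow nonrandom overlaps. Their polynomial-time guarantees concern communities whose size is comparable to the degrees of their members.
- In the semirandom model of Feige and Kilian [9], cliques of size $n^{1/2+\varepsilon}$ [8], and even $C\sqrt n\ln^2n$ [7], can be listed. The edges leaving the clique must be independent and random, apart from deletions.
- The closest work is that of Agrimonti, Bressan and d'Orsi [2]. They plant a uniformly random clique of linear size in any host with maximum degree at most $(1-\delta)n$, and find some clique of linear size.

We let the adversary choose both the host and the location. For example, it may choose any set $P$ and build the host around it, after which each vertex of $P$ is left out with probability $0.01$. No other randomness is needed.

Throughout, $V=\{1,\dots,n\}$, the constants $\delta\in(0,1)$ and $\varepsilon\in(0,1/2)$ are fixed, and $n$ is large. A vertex is not counted as its own non-neighbor.

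**Theorem 1.1.** *Let $H$ be any graph on $V$. Let $\pi\in[0,1-\delta]^V$ and $k=\lceil\sum_v\pi_v\rceil\ge n^{1/2+\varepsilon}$. Suppose that*

$$\sum_{v\text{ a non-neighbor of }u\text{ in }H}\pi_v\ \ge\ \delta k\qquad\text{for every }u\in V.\tag{1}$$

*Put each $v$ in $S$ independently with probability $\pi_v$, and form $G$ by planting a clique on $S$ in $H$. There is a randomized algorithm which, given only $G,\delta,\varepsilon$, runs in time $n^{O(1/(\delta^8\varepsilon))}$ and outputs a list of cliques containing $S$ with probability $1-n^{-\omega(1)}$, uniformly in $H$ and $\pi$.*

Some condition like (1) is needed, since planting edges that are already present leaves no trace. Taking $H=G(n,1/2)$ and $\pi$ constant gives the classical problem with a binomial clique size. The exponent $1/2$ therefore cannot be lowered under the planted clique conjecture.

Because the host is arbitrary, it may contain other planted cliques. In the *overlapping model*, we start from a graph $H_0$ and plant cliques on $S_1,\dots,S_m$, where $m\le n^{O(1)}$. Each vertex $v$ joins each $S_j$ independently, with an unknown probability $\pi_{vj}\le1-\delta$. Let $H_j$ be the graph obtained by planting all the cliques except $S_j$. Call a set $S$ *$\delta$-visible* in a graph if every vertex has at least $\delta|S|$ non-neighbors in $S$.

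**Corollary 1.2.** *In the overlapping model, with any $H_0$, a randomized polynomial-time algorithm outputs a list which, with probability $1-o(1)$, contains every $S_j$ that has size at least $n^{1/2+\varepsilon}$ and is $\delta$-visible in $H_j$.*

The sizes may be equal or very different. A vertex may lie in polynomially many cliques, and no clique needs a vertex of its own. One more assumption makes visibility automatic and lets us remove every false entry from the list.

**Theorem 1.3.** *In the overlapping model, let $H_0$ be an independent $G(n,p)$ with $p\le1-\delta$. Suppose that for a given constant $\mu$, with probability $1-o(1)$,*

$$\sum_{j:\,u\in S_j}\pi_{vj}\le\mu\qquad\text{for all }u\ne v.\tag{2}$$

*Then a randomized polynomial-time algorithm outputs exactly the planted cliques of size at least $n^{1/2+\varepsilon}$, with probability $1-o(1)$.*

Condition (2) holds if every pair of vertices lies in at most $\mu$ of the intended sets $\{v:\pi_{vj}>0\}$. It also holds for the dense random intersection graphs of [10], as Section 3 explains.

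The missing vertices are essential to Theorem 1.1.

**Proposition 1.4.** *Suppose a randomized polynomial-time algorithm lists $S$ with probability at least $1/2$ whenever a clique is planted on a set $S$ of size at least $n^{1-\varepsilon}$ that is $\frac13$-visible in the host. Then, when a clique of size $\lceil n_0^{1/3}\rceil$ is planted in $G(n_0,1/2)$, a clique of that size can be found in polynomial time with probability at least $1/2-o(1)$.*

The method has two parts. Algorithm 1 attaches a test matrix $Y_u$ to each vertex of a candidate set $W$. There is a hidden unit vector $\hat y$ for which $\hat y^TY_u\hat y$ is at least a constant on $S\cap W$, but is small on average over $W$. Algorithm 2 learns about $\hat y$ by guessing vertices of $S$. Each correct guess lowers a potential in proportion to the logarithm of the cost of guessing. The potential starts at $\ln n$, so the total cost is polynomial.

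Let $N$ be the *nonadjacency matrix* of $G$: $N_{uv}=1$ if $u\ne v$ are nonadjacent, and $N_{uv}=0$ otherwise. Its row at $u$ is $N_u$.

---

**Algorithm 1** Building the test matrices

**Require:** $N$, integers $k,t$, a set $W\subseteq V$, and a partition of $V$ into layers numbered $1,\dots,t^3$.

1. For each layer $i$, draw a list $R_i$ of $t^{14}$ vertices independently and uniformly from $W$.

2. Process the layers in order. For each $w$ in layer $i$, construct a function $\theta_w:\{0,1\}^V\to\mathbb R$, which determines
$$\sigma_w(z)=\min\{1,\max\{0,\theta_w(z)\}\},\qquad r_w(z)=\begin{cases}\sigma_w(z)&z_w=0,\\-t\,(1-\sigma_w(z))&z_w=1.\end{cases}$$
Let $\mathcal F_i$ consist of the constant function $1$ and the finished functions $r_{w'}$ from earlier layers. Start with $\theta_w=0$. While some $f\in\mathcal F_i$ has
$$\Big|\operatorname*{avg}_{u\in R_i}r_w(N_u)f(N_u)\Big|>\frac1{2t},$$
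take the first such $f$, let $s$ be the sign of this average, and replace $\theta_w$ by $\theta_w-sf/(2t^4)$.

3. For $u\in W$, define
$$T_u=\tfrac1k\,N\operatorname{diag}\big(r_w(N_u)\big)_{w\in V},\qquad D_u=\operatorname{diag}\big(N_{uw}(1-\sigma_w(N_u))\big)_{w\in V}.$$

4. **Output:** $Y_u=\frac12T_u^T(I+T_uT_u^T)^{-1}T_u+\frac12D_u$ for each $u\in W$.

---

For a list $F$ of vertices, let $C(F)$ be the set of vertices that are equal or adjacent to each member of $F$. Put $\Lambda=e^{\sqrt{\ln n}}$.

---

**Algorithm 2** One trial for finding the clique

**Require:** $G,k,\delta,\varepsilon$, and a partition into $t^3$ layers for each integer $1\le t\le n^{\varepsilon/20}$.

1. Set $W=V$ and $\Phi=0\in\mathbb R^{n\times n}$. At all times write $M=e^\Phi/\operatorname{tr}e^\Phi$.

2. While $|W|>k\Lambda$, perform the following *round*.

   (a) Set $\rho=|W|/k$ and $t=\lfloor\rho^{\varepsilon/10}\rfloor$. Run Algorithm 1, and put $\bar Y=\operatorname{avg}_{u\in W}Y_u$.

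   (b) While $\operatorname{tr}(M\bar Y)>4t^{-1/2}$, replace $\Phi$ by $\Phi-\bar Y$.

   (c) Let $W'=\{u\in W:\operatorname{tr}(MY_u)\ge t^{-1/4}\}$, and toss a fair coin. On heads, choose $v\in W\setminus W'$ uniformly, add $\lfloor\frac14\ln t\rfloor Y_v$ to $\Phi$, and return to (b). On tails, replace $W$ by $W'$ and end the round.

3. Draw a list $F_1$ of $\lceil16\delta^{-2}\sqrt{\ln n}\rceil$ independent uniform vertices from $W$. Then draw a list $F_2$ of $\lceil16\delta^{-2}\ln n\rceil$ independent uniform vertices from $W\cap C(F_1)$.

4. **Output:** $C(F_2)$, if it is a clique.

Abandon the trial if $\Phi$ is updated more than $n$ times, or if a vertex must be drawn from an empty set.

---

The full algorithm first chooses the partitions, assigning each vertex an independent uniform layer. It then runs $n^{O(1/(\delta^8\varepsilon))}$ trials for each integer $k\in[n^{1/2+\varepsilon},n]$ and collects their outputs.

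Several ingredients come from elsewhere. The model is in the spirit of smoothed analysis [14]. Step 2 of Algorithm 1 adapts the boosting argument for multicalibration [11]. The updates of $\Phi$ are matrix multiplicative weights [5, 15], used much as in online learning of quantum states [1], with promotion steps like those of Winnow [12]. Entrywise products of adjacency rows appear in [7]. Our use of an independent copy of $S$ and of a union bound over short samples is standard in learning theory.

Section 2 proves Theorem 1.1, Section 3 proves Corollary 1.2 and Theorem 1.3, and Section 4 proves Proposition 1.4.

## 2 Proof of Theorem 1.1

We follow the steps of the algorithms, for the correct value of $k$. Put $d=\delta^2/2$. Call an integer $t$ *admissible* if $\ln^2n\le t\le n^{\varepsilon/20}$. Every admissible $t$ satisfies

$$t^{20}\le k,\qquad t^{23}\le k^2/n.\tag{3}$$

In each round $\Lambda<\rho\le\sqrt n$. Hence the value of $t$ used in that round is admissible, and

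$$t^{20}\le\rho,\qquad \ln t\ge\tfrac{\varepsilon}{20}\ln\rho.\tag{4}$$

### 2.1 Converting the graph to a matrix and choosing the hidden vector

Let $Z$ be the nonadjacency matrix of $H$, and let $x$ be the indicator vector of $S$. Write $\circ$ for the entrywise product. For every vector $a$,

$$Na=Za-x\circ Z(x\circ a).\tag{5}$$

In particular, $N_u=Z_u$ for $u\notin S$, and $N_u=Z_u\circ(1-x)$ for $u\in S$.

For the analysis only, draw an independent copy $S'$ of $S$, with indicator $x'$. No clique is planted on $S'$. The hidden vector is

$$y=x-x',\qquad \hat y=y/\|y\|.$$

The coordinates of $y$ are independent, and $y_w$ takes each of the values $\pm1$ with probability $\pi_w(1-\pi_w)\ge\delta\pi_w$. The vector $x\circ y$ is the indicator of $S\setminus S'$.

**Lemma 2.1.** *With probability $1-n^{-\omega(1)}$, the following hold.*

1. *$k/2\le|S|\le2k$ and $dk\le\|y\|^2\le4k$.*
2. *Every entry of $\varphi=Z(x\circ y)/k$ lies in $[d,2]$.*
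3. *Every entry of $Zy$ has absolute value at most $\sqrt k\ln n$.*
4. *For every admissible $t$, each layer contains at most $4k/t^3$ vertices of $S$.*

**Proof:** Chernoff's inequality puts $|S|$ and $|S'|$ in $[k/2,2k]$. Each $k\varphi_u$ is a sum of independent indicators, and by (1) its mean is at least $\delta^2k=2dk$. Chernoff's inequality therefore gives part 2. Part 1 follows because $k\varphi_u\le\|y\|^2\le|S|+|S'|$.

Each entry of $Zy$ is a sum of independent centered variables, bounded by $1$, with total variance at most $2k$. Bernstein's inequality gives part 3. The number of vertices of $S$ in a given layer is a sum of independent indicators with mean at most $k/t^3$, and $k/t^3\ge\sqrt k$. This gives part 4.

There are polynomially many events, and each fails with probability $e^{-\Omega(\ln^2n)}$. ∎

### 2.2 Examining the predictor

We call the family $(\sigma_w,r_w)_{w\in V}$ a *predictor*. It satisfies $|r_w|\le t$. By induction on the layers, $\sigma_w(z)$ depends only on the coordinates of $z$ in layers strictly before that of $w$.

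Call a run of Algorithm 1 *good* if no sampled vertex lies in $S$ and, for every layer $i$, every $w$ in that layer and every $f\in\mathcal F_i$,

$$\Big|\operatorname*{avg}_{u\in W}r_w(N_u)f(N_u)\Big|\le\frac1t.\tag{6}$$

**Lemma 2.2.** *Each $\theta_w$ is updated at most $4t^6$ times. If $t$ is admissible, $|S|\le2k$ and $|W|\ge kt^{20}$, the run is good with probability at least $1/2$ over its samples.*

**Proof:** Let $\sigma(a)=\min\{1,\max\{0,a\}\}$, and define the nonnegative losses

$$L(\theta,0)=\int_0^\theta\sigma(a)\,da,\qquad L(\theta,1)=t\int_\theta^1(1-\sigma(a))\,da.$$

Their derivatives in $\theta$ are $t$-Lipschitz, and the derivative at $(\theta_w(z),z_w)$ is $r_w(z)$. The average of $L(\theta_w(N_u),N_{uw})$ over $u\in R_i$ starts at no more than $t/2$. Since $|f|\le t$, an update with step $\eta=1/(2t^4)$ lowers it by at least

$$\frac\eta{2t}-\frac{\eta^2t^3}2=\frac1{8t^5}.$$

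This proves the first claim.

Now condition on $R_1,\dots,R_{i-1}$, which fixes $\mathcal F_i$. There are at most $(2n+1)^{4t^6}$ possible final functions $\theta_w$. Fix one of them, together with $w$ and $f$. Since $|r_wf|\le t^2$, Hoeffding's inequality shows that its averages over $R_i$ and $W$ differ by more than $1/(2t)$ with probability at most $2e^{-t^8/8}$.

There are $e^{O(t^6\ln n)}$ choices over all layers. The stopping rule and a union bound thus give (6) with probability $1-o(1)$. Finally, the chance that one of the $t^{17}$ samples lies in $S$ is at most $2kt^{17}/|W|\le2t^{-3}$. ∎

The set $W$ will depend on $S$ in a complicated way. A good run, however, fits its predictor using only a short list of rows of the host. This allows a union bound that does not mention $W$.

Define a *host predictor* to be the result of Step 2 with $Z$ in place of $N$, for any lists $R_1,\dots,R_{t^3}$ of $t^{14}$ vertices each. Given the layers, there are at most $n^{t^{17}}$ host predictors for each $t$, and this collection does not depend on $x$ or $x'$. Every good run produces a host predictor.

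**Lemma 2.3.** *With probability $1-n^{-\omega(1)}$, the following hold for every admissible $t$, every host predictor and all $u,v\in V$. First,*

$$\Big|\sum_wZ_{vw}\,r_w(Z_u)\,y_w\Big|\le t^{11}\sqrt k.\tag{7}$$

*Second, with $z=Z_u\circ(1-x)$,*

$$\sum_{w:\,y_w=1}Z_{uw}\,\sigma_w(z)+\sum_{w:\,y_w=-1}Z_{uw}\,(1-\sigma_w(z))\ \ge\ dk.\tag{8}$$

**Proof:** Fix the layers, the predictor, $u$ and $v$. The terms in (7) are independent and centered, are bounded by $t$, and have total variance at most $2t^2k$. Since $t^{10}\le\sqrt k$, Bernstein's inequality bounds the failure probability by $2e^{-t^{20}/5}$.

For (8), reveal the pairs $(x_w,x'_w)$ one at a time, in order of their layers. Let $X_w\in[0,1]$ be the contribution of $w$. The value $\sigma_w(z)$ is known before $(x_w,x'_w)$ is revealed. Since $y_w=1$ and $y_w=-1$ are equally likely,

$$\mathbb E[X_w\mid\text{past}]=\nu_w:=Z_{uw}\pi_w(1-\pi_w).$$

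These means are deterministic, and their sum $\nu$ is at least $2dk$ by (1). Convexity gives $\mathbb E[e^{-X_w}\mid\text{past}]\le e^{-(1-1/e)\nu_w}$. By Markov's inequality,

$$\mathbb P\Big(\sum_wX_w<\nu/2\Big)\le e^{-\nu/8}\le e^{-dt^{20}/4}.$$

For each $t$ there are at most $n^{t^{17}+2}\le e^{t^{18}}$ choices of predictor, $u$ and $v$. A union bound finishes the proof. ∎

From now on, fix $x,x'$ and the layers so that the conclusions of Lemmas 2.1 and 2.3 hold. All remaining probabilities refer to the choices made during a trial.

### 2.3 Examining the test matrices

Both $T_u^T(I+T_uT_u^T)^{-1}T_u$ and $D_u$ have their eigenvalues in $[0,1]$. Hence $0\preceq Y_u\preceq I$. Put $c=d^4/1000$.

**Theorem 2.4.** *In any round whose run of Algorithm 1 is good,*

$$\hat y^TY_u\hat y\ge c\quad\text{for every }u\in S\cap W,\qquad\text{and}\qquad\hat y^T\bar Y\hat y\le t^{-1/2}.$$

**Proof of the first inequality:** Fix $u\in S\cap W$. Let $g$ be the vector with entries $g_w=r_w(N_u)$. The vector $z$ in (8) is $N_u$, and one of the two sums in (8) is at least $dk/2$.

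Suppose it is the second. If $y_w=-1$ then $w\notin S$, so $N_{uw}=Z_{uw}$. Thus $y^TD_uy\ge dk/2$, and $\hat y^TY_u\hat y\ge d/16\ge c$.

Suppose it is the first. Take $\xi=-y$. By (5),

$$T_u^T\xi=g\circ x\circ\varphi+\zeta,\qquad\zeta=-\tfrac1k\,g\circ Zy.$$

Lemma 2.1 and (3) give $\|\zeta\|^2\le nt^2\ln^2n/k=o(k)$. For $w\in S$ we have $N_{uw}=0$, so $g_w=\sigma_w(N_u)\in[0,1]$. It follows that $\|g\circ x\circ\varphi\|^2\le8k$, and therefore

$$\xi^T(I+T_uT_u^T)\xi\le13k.$$

Moreover,

$$\xi^TT_uy=\sum_{w:\,y_w=1}\sigma_w(N_u)\varphi_w+\zeta^Ty\ \ge\ \frac{d^2k}2-o(k)\ \ge\ \frac{d^2k}3.$$

The Cauchy–Schwarz inequality now gives

$$y^TT_u^T(I+T_uT_u^T)^{-1}T_uy\ \ge\ \frac{(\xi^TT_uy)^2}{\xi^T(I+T_uT_u^T)\xi}\ \ge\ \frac{d^4k}{117}.$$

Halving and dividing by $\|y\|^2\le4k$ yields $\hat y^TY_u\hat y\ge d^4/936\ge c$.

**Proof of the second inequality:** Vertices of $S$ contribute at most $2k/|W|\le1/t$ to the average. For the other vertices we use $Y_u\preceq\frac12T_u^TT_u+\frac12D_u$.

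By the definition of $r_w$,

$$t\,N_{uw}(1-\sigma_w(N_u))=(1-N_{uw})\,\sigma_w(N_u)-r_w(N_u).$$

Average over $u\in W$ and apply (6) with $f=1$. This gives $\operatorname{avg}_{u\in W}D_u\preceq\frac2tI$.

For $u\notin S$ we have $N_u=Z_u$. Equations (5) and (7) then give

$$\|T_uy\|^2\le\frac{2nt^{22}}k+\frac2{k^2}\sum_{v\in S}\Big(\sum_{w\in S\setminus S'}Z_{vw}\,r_w(N_u)\Big)^2.\tag{9}$$

The first term is at most $2k/t$ by (3). To bound the second, fix $v$, expand the square, and average over all $u\in W$. A pair $w,w'$ from different layers contributes at most $1/t$, by (6). A pair from the same layer contributes at most $t^2$, and there are at most $2k\cdot4k/t^3$ such ordered pairs, including those with $w=w'$. The average of the square is thus at most $12k^2/t$. Summing over $v\in S$, we obtain

$$\frac1{|W|}\sum_{u\in W\setminus S}\|T_uy\|^2\le\frac{50k}t.$$

Since $\|y\|^2\ge dk$ and $t\ge\ln^2 n$,

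$$\hat y^T\bar Y\hat y\le\frac1t+\frac1t+\frac{25}{dt}\le t^{-1/2}.\qquad∎$$

### 2.4 Using the test matrices to shrink the candidate set

**Theorem 2.5.** *Let $A=320/(c\varepsilon)$. With probability at least $n^{-A-2}$, a trial reaches Step 3 of Algorithm 2 with $|S\setminus W|=o(k)$. This holds even if the traces in Step 2 are computed only to additive error $n^{-2}$.*

**Proof:** When (b) stops, Markov's inequality gives $|W'|\le5t^{-1/4}|W|\le|W|/2$. Hence there are at most $\log_2n$ rounds.

We specify which random choices are *correct*.

- In (a), the samples are correct if the run is good. By Lemma 2.2 and (4), this has probability at least $1/2$.
- In (c), if $|S\cap(W\setminus W')|\ge k/t$, the correct choice is heads followed by a vertex $v\in S$. This has probability at least $1/(2t\rho)\ge\rho^{-2}$.
- In (c), if $|S\cap(W\setminus W')|<k/t$, the correct choice is tails.

Consider a trial in which every choice is correct. Each round discards fewer than $k/t\le k/\ln^2n$ vertices of $S$, so the total loss is $o(k)$.

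Define the potential

$$\Psi=\ln\operatorname{tr}e^\Phi-\hat y^T\Phi\hat y.$$

It starts at $\ln n$. It is always nonnegative, because $\ln\operatorname{tr}e^\Phi$ is at least the largest eigenvalue of $\Phi$. It does not change between rounds.

The Golden–Thompson inequality states that $\operatorname{tr}e^{\Phi+B}\le\operatorname{tr}(e^\Phi e^B)$ for symmetric matrices $\Phi,B$. Adding $B$ to $\Phi$ therefore changes $\Psi$ by at most

$$\ln\operatorname{tr}(Me^B)-\hat y^TB\hat y.\tag{10}$$

For an update in (b), we have $B=-\bar Y$ and $e^{-\bar Y}\preceq I-\bar Y/2$. By Theorem 2.4, the quantity (10) is at most

$$-\tfrac12(4t^{-1/2}-n^{-2})+t^{-1/2}\le-\tfrac12t^{-1/2}.$$

For an update in (c), we have $B=hY_v$ with $h=\lfloor\frac14\ln t\rfloor$. Convexity gives $e^{hY_v}\preceq I+t^{1/4}Y_v$. Since $v\notin W'$, it follows that $\operatorname{tr}(Me^B)\le3$. Since $v\in S$, Theorem 2.4 and (4) show that (10) is at most

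$$\ln3-ch\le-\frac c8\ln t\le-\frac{c\varepsilon}{160}\ln\rho.$$

Every update lowers $\Psi$ by at least $n^{-1/4}$. There are therefore fewer than $n$ updates, and the trial is not abandoned. Furthermore, summing over the updates in (c), across all rounds, gives

$$\sum2\ln\rho\le A\ln n.$$

Along any sequence of correct choices, the product of the successive conditional probabilities of choosing correctly is consequently at least $n^{-A}\,4^{-\log_2n}=n^{-A-2}$.

Compare the trial with the process in which each choice in turn is conditioned to be correct. Every complete path of that process has at least $n^{-A-2}$ times as much probability in the actual trial. Summing over these paths proves the theorem. ∎

### 2.5 Cleaning up the candidate set

Suppose the trial reaches Step 3 as in Theorem 2.5. Then $|W|\le k\Lambda$ and $k/4\le|S\cap W|\le2k$. By part 2 of Lemma 2.1, each $u\notin S$ has at least $dk-o(k)$ non-neighbors in $S\cap W$. They make up at least a $d/4$ fraction of that set.

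Let $s_1,s_2$ be the lengths of $F_1,F_2$. All of $F_1$ lies in $S$ with probability at least $(4\Lambda)^{-s_1}=n^{-O(1/\delta^2)}$. Conditional on this, its members are independent and uniform in $S\cap W$. The expected number of vertices of $W\setminus S$ in $C(F_1)$ is then at most

$$k\Lambda e^{-ds_1/4}\le k/\Lambda.$$

So, with conditional probability at least $1/2$, the set $W\cap C(F_1)$ has at most $3k$ vertices. It still contains $S\cap W$.

In that event, all of $F_2$ lies in $S$ with probability at least $12^{-s_2}=n^{-O(1/\delta^2)}$. Conditional on this, $C(F_2)$ contains $S$, and it contains any other vertex with probability at most $ne^{-ds_2/4}\le1/n$.

One trial therefore outputs $S$ with probability $n^{-O(1/(\delta^8\varepsilon))}$. Repeating it $n^{O(1/(\delta^8\varepsilon))}$ times reduces the failure probability to $e^{-n}$.

Each trial takes polynomial time. Lemma 2.2 bounds the number of fitting steps, and the values of the predictor are rationals with denominator dividing $(2t^4)^{t^3}$. Also $\|\Phi\|\le n\ln n$, so the traces can be computed to error $n^{-2}$ in polynomial time. This completes the proof of Theorem 1.1. ∎

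## 3 Case with many overlapping cliques

**Proof of Corollary 1.2:** Run the algorithm with parameters $\delta/4$ and $\varepsilon/2$. Fix $j$, condition on $H_j$, and put $k=\lceil\sum_v\pi_{vj}\rceil$. The set $S_j$ is independent of $H_j$. In each of the following cases, the conclusion holds with probability $1-n^{-\omega(1)}$.

- If $k<n^{1/2+\varepsilon/2}$, Chernoff's inequality gives $|S_j|<n^{1/2+\varepsilon}$.
- If $k\ge n^{1/2+\varepsilon/2}$ and (1), with $\delta/4$, fails at some $u$, then $u$ has fewer than $\delta k/2\le\delta|S_j|$ non-neighbors in $S_j$ in the graph $H_j$. Thus $S_j$ is not $\delta$-visible.
- Otherwise Theorem 1.1 applies, and $S_j$ is listed.

A union bound over $j$ finishes the proof. ∎

For Theorem 1.3 we need a test that recognizes planted cliques. Size alone is not enough: the vertices lying in at least two of three heavily overlapping cliques also form a large clique.

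We first represent $G(n,p)$ by additional planted sets. For each pair of vertices, add a set that each of the two joins with probability $\sqrt p\le1-\delta/2$, and that no other vertex joins. Two vertices are now adjacent exactly when they share a set.

Call $u$ *tame* if $\sum_{j:\,u\in S_j}\pi_{vj}\le\mu+1$ for every $v\ne u$. This depends only on the memberships of $u$. By (2), all vertices are tame with probability $1-o(1)$. Put

$$\gamma=e^{-2(\mu+1)/\delta},\qquad\beta=\gamma^2/2.$$

Since $1-a\ge e^{-2a/\delta}$ for $0\le a\le1-\delta/2$, any other vertex avoids all the sets of a given tame vertex with conditional probability at least $\gamma$.

Call a clique $Q$ *separated* if, for all $u,u'\notin Q$, possibly equal, at least $\beta|Q|$ vertices of $Q$ are adjacent to neither. This can be checked in polynomial time.

**Lemma 3.1.** *Under the assumptions of Theorem 1.3, with probability $1-o(1)$, every $S_j$ of size at least $\sqrt n$ is $\beta$-visible in $H_j$ and is a separated maximal clique of $G$.*

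**Proof:** Fix $j,u,u'$. Condition on $S_j$ and on the memberships of $u,u'$, and suppose both vertices are tame. Independently, each $v\in S_j\setminus\{u,u'\}$ has probability at least $\gamma^2$ of sharing no set other than $S_j$ with either vertex. At least $\beta|S_j|$ vertices do so, except with probability $e^{-\Omega(\sqrt n)}$. A union bound gives visibility and separation, and separation implies maximality. ∎

For a nonempty set $F$, call $w\notin F$ a *near miss* if it has a non-neighbor in $F$ and all its non-neighbors in $F$ lie in a single set $S_j$.

**Lemma 3.2.** *Under the same assumptions, with probability $1-o(1)$, every nonempty set $F$ of size at most $\ln^2n$ with at least $\sqrt n$ common neighbors has a near miss.*

**Proof:** Fix $F$ and condition on the memberships of its vertices, assuming they are tame. For $w\notin F$, let $q_w$ be the probability that $w$ is a common neighbor, and let $b_w$ be the probability that it is a near miss. Then $q_w\le1-\gamma$.

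Call $j$ *pivotal* if changing the membership of $w$ in $S_j$ changes whether $w$ is a common neighbor. The Efron–Stein inequality gives

$$q_w(1-q_w)\le\sum_j\pi_{wj}(1-\pi_{wj})\,\mathbb P(j\text{ is pivotal})=\mathbb E\sum_{j\text{ pivotal},\ w\notin S_j}\pi_{wj}.$$

The last sum is empty unless $w$ is a near miss. In that case, choose a non-neighbor $u\in F$ of $w$. Every index in the sum has $u\in S_j$, so the sum is at most $\mu+1$. Hence $b_w\ge\gamma q_w/(\mu+1)$.

Different vertices $w$ have independent memberships. If $\sum_wq_w\le\sqrt n/2$, the probability of at least $\sqrt n$ common neighbors is $e^{-\Omega(\sqrt n)}$. Otherwise, the probability of no near miss is $e^{-\Omega(\sqrt n)}$. There are only $e^{O(\ln^3n)}$ sets $F$, so a union bound applies. ∎

**Proof of Theorem 1.3:** Apply Corollary 1.2 with $\min\{\delta,\beta\}$ in place of $\delta$, and keep the separated cliques of size at least $n^{1/2+\varepsilon}$. By Lemma 3.1, every planted clique of that size is listed and kept.

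Suppose a kept clique $Q$ is not planted. We claim that for every $w\notin Q$ and every $j$, at least $\beta|Q|/2$ vertices of $Q\setminus S_j$ are nonadjacent to $w$.

If there is a vertex $w'\in S_j\setminus Q$, apply separation to $w,w'$. Non-neighbors of $w'$ lie outside $S_j$, so the claim follows. Otherwise $S_j\subsetneq Q$. Then $S_j$ is not maximal, so $|S_j|<\sqrt n\le\beta|Q|/2$, and separation applied to $w$ alone proves the claim.

There are polynomially many pairs $(w,j)$. By random sampling, there is therefore a nonempty set $F\subseteq Q$ of size at most $\ln^2n$ which contains, for every such pair, a non-neighbor of $w$ outside $S_j$. No vertex outside $Q$ is a near miss for $F$. No vertex of $Q$ is one either, since $Q$ is a clique. But all vertices of $Q\setminus F$ are common neighbors of $F$, contradicting Lemma 3.2. ∎

To check (2) for diffuse memberships, suppose that the original probabilities satisfy $\pi_{vj}\le1/\ln n$, and that $\sum_j\pi_{uj}\pi_{vj}\le\mu_0$ for all $u\ne v$. If $X$ is the sum in (2), then $\mathbb E\,n^X\le n^{(e-1)\mu_0}$. Markov's inequality and a union bound give (2) with $\mu=2\mu_0+3$. This covers the dense random intersection graphs of [10], as well as versions with unequal probabilities.

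## 4 Case with no missing vertices

**Proof of Proposition 1.4:** We use the standard blow-up construction. Let $G_0$ be $G(n_0,1/2)$, and plant a clique on an independent set of choices $K$ of $\kappa=\lceil n_0^{1/3}\rceil$ vertices. With probability $1-o(1)$, every vertex has at least $\kappa/3$ non-neighbors in $K$ before the planting.

Replace each vertex by a clique of $b=n_0^{\lceil1/\varepsilon\rceil}$ copies, and each edge by a complete bipartite graph. The result has $n=n_0b$ vertices and can be built from the input in polynomial time. It is the blow-up of $G_0$ with a clique planted on the set $S$ of copies of vertices of $K$.

The set $S$ is $\frac13$-visible in this host, and $|S|\ge b\ge n^{1-\varepsilon}$. The assumed algorithm lists $S$ with probability at least $1/2$. Any listed clique that consists of $\kappa$ whole classes of copies gives a clique of size $\kappa$ in the input. ∎

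In this same host, suppose each vertex of $S$ is left out with probability $0.01$ before the planting. Theorem 1.1 then applies, and the remaining clique can be listed in polynomial time.

## 5 Conclusion

The spectral method of [13] identifies each clique with its own eigenvector, and so it uses disjoint cliques, separated sizes and a random host. The method here attaches a matrix to each vertex and learns one hidden vector against those matrices. It needs none of those three assumptions. In exchange, it requires randomly missing vertices, a nonadjacency condition, and size at least $n^{1/2+\varepsilon}$.

The results do not replace earlier ones on their own ground. The methods of [3, 7, 10, 13] reach smaller cliques in their models, and those of [7, 8, 10] tolerate certain adversaries who act after the planting. Our host must be chosen before the missing vertices are. The exponent in our running time is also large, and we report no simulations. Some questions remain:

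1. Does Theorem 1.1 hold, for arbitrary $\pi$, at size $C\sqrt n$?
2. Can it tolerate an adversary who sees $S$ and then deletes edges not contained in $S$?
3. Can cliques be replaced by dense subgraphs?
4. Can the exponent in the running time be made independent of $\delta$?

## References

[1] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.

[2] F. Agrimonti, M. Bressan and T. d'Orsi. On finding randomly planted cliques in arbitrary graphs. arXiv:2505.06725.

[3] N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms* 13, 1998.

[4] S. Arora, R. Ge, S. Sachdeva and G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. arXiv:1112.1831.

[5] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

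[6] S. Basu and C. Seshadhri. Finding many overlapping dense subgraphs using triadic cohorts. arXiv:2609.04890.

[7] J. Błasiok, R.-D. Buhai, P. K. Kothari and D. Steurer. Semirandom planted clique and the restricted isometry property. arXiv:2404.14159.

[8] R.-D. Buhai, P. K. Kothari and D. Steurer. Algorithms approaching the threshold for semi-random planted clique. arXiv:2212.05619.

[9] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *Journal of Computer and System Sciences* 63, 2001.

[10] A. Göbel, J. Ruff and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.

[11] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

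[13] M. Sochinski. *Finding Planted Cliques in Erdős–Rényi Random Graphs: Improving previous methods and expanding applications.* Undergraduate honors thesis, University of Colorado Boulder, 2018.

[14] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 2004.

[15] K. Tsuda, G. Rätsch and M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research* 6, 2005.
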